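Claude

*Autonomous unpublished manuscript*

UDC 517.977.5

# On the growth of the horizons of a strictly optimal control in periodic analytic concave problems

A control is strictly optimal if it solves the free-endpoint problem on $[0,T]$ for an unbounded set of horizons $T$. Khlopin observed that the maximum principle can then become an overdetermined system for these horizons. We study this system for problems with controllable linear dynamics, a strongly concave payoff, real-analytic time-periodic data, and a reachable periodic turnpike on which the control constraint is inactive. We prove that either the large horizons are asymptotically periodic, or they form finitely many sequences with $\tau_{k+2}\ge c\,e^{\beta\tau_k}$. In the second case their number up to time $T$ is $O(\log^*T)$. This tower-type lower bound is sharp: a planar linear-quadratic tracking problem with an entire periodic reference signal has a strictly optimal control whose horizons satisfy $\ln\tau_{k+2}\sim\tau_k$. For $C^\infty$ data the dichotomy fails.

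*Keywords:* infinite horizon problem, strictly optimal control, Pontryagin maximum principle, periodic turnpike, gap principle.

*Mathematics Subject Classification:* 49K15, 49N20, 37N40.

## § 1. Definitions and notation

We are to maximize, as $T\to\infty$, the payoff
$$J[u](T)=\int_0^T g(t,x(t),u(t))\,dt \tag{1.1}$$
subject to
$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_*,\qquad u\in U. \tag{1.2}$$
The state lies in $\mathbb R^d$, and $U\subset\mathbb R^m$ is closed and convex. Admissible controls are the locally bounded Borel maps $[0,\infty)\to U$. Adjoint variables are row vectors. We assume the following.

**(A1)** The maps $A$, $B$, $g$ are real-analytic in all their arguments and $1$-periodic in $t$.

**(A2)** The Hessian of $g$ in $(x,u)$ is at most $-\delta I$ on $\mathbb R\times\mathbb R^d\times U$, where $\delta>0$. It is bounded on $\mathbb R\times K\times U$ for each compact $K$.

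**(A3)** No nonzero solution of $\dot\eta=-\eta A(t)$ satisfies $\eta B\equiv0$.

The boundedness in (A2) is automatic for compact $U$. Condition (A3) is controllability. By analyticity, it also prevents $\eta B$ from vanishing identically on any interval.

Call $T>0$ a *horizon* of an admissible control $u$ if $J[u](T)\ge J[v](T)$ for all admissible $v$. Write $\Theta(u)$ for the set of horizons. Following Khlopin [1], we call $u$ *strictly optimal* if $\Theta(u)$ is unbounded. Related criteria and existence results are discussed in [2, 3]. Our question is which sets can occur as $\Theta(u)$.

The symbol $\log^*T$ denotes the number of times the logarithm must be applied to $T$ to obtain a value at most $1$. The letters $c,c',C,\beta$ denote positive constants, which may depend on the problem and on the process.

## § 2. The relations of the maximum principle

The maximum principle in normal form reads
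$$\dot\psi=-\psi A(t)-g_x(t,x,u),\qquad u=u_*(t,x,\psi):=\operatorname*{arg\,max}_{v\in U}\big[\psi B(t)v+g(t,x,v)\big]. \tag{2.1}$$
By (A2), the map $u_*$ is single-valued and continuous. By the implicit function theorem, it is analytic wherever its value is interior to $U$.

Suppose that a process $(x,u)$ satisfies (2.1) with some $\psi$ on $[0,T]$. Let $(y,v)$ be another process, with any initial state. Strong concavity and the inequality $(\psi B+g_u)(v-u)\le0$ give
$$\int_0^T\big[g(t,y,v)-g(t,x,u)\big]dt\le-\psi\,(y-x)\Big|_0^T-\frac\delta2\int_0^T\big(|y-x|^2+|v-u|^2\big)dt. \tag{2.2}$$
Hence $T\in\Theta(u)$ if and only if (2.1) holds on $[0,T]$ for some $\psi$ with $\psi(T)=0$. Necessity is the maximum principle for a free right end [4], and sufficiency follows from (2.2).

Our last assumption is this.

**(A4)** There is a $1$-periodic process $(\bar x,\bar u)$ that satisfies (2.1) with a $1$-periodic $\bar\psi$, and $\bar u(t)\in\operatorname{int}U$ for all $t$. Some admissible control steers $x_*$ to $\bar x(t_1)$ at some time $t_1$.

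We call this process the *turnpike*. Near the graph of $(\bar x,\bar\psi)$, substituting $u=u_*$ turns (1.2), (2.1) into an analytic periodic system for $(x,\psi)$, the *Hamiltonian system*. Thus $\bar\psi$ is analytic, and the set
$$\Omega=\{t\in\mathbb R:\ \bar\psi(t)=0\}$$
either equals $\mathbb R$ or has finitely many points in each period.

**Remark 1.** If $U=\mathbb R^m$, then (A4) follows from (A1)–(A3) for every $x_*$. Indeed, $\int_0^1g\,dt$ is differentiable and strongly concave on the kernel of the operator
$$H^1_{\rm per}\times L^2\ni(x,u)\mapsto\dot x-Ax-Bu\in L^2,$$
so it attains its maximum there. The operator is onto by controllability, and the Lagrange multiplier rule supplies $\bar\psi$. Controllability also gives the steering control.

Halkin [5] proved the maximum principle on the half-line without a condition at infinity. For strictly optimal controls, Khlopin obtained the adjoint variable as a limit of adjoint variables that vanish at the horizons [1, Theorem 1]. He also gave a necessary condition on the individual horizons [1, Corollary 1]. For certain systems he arrived at the equations $\psi^0(\tau_n)=0$ with a single $\psi^0$ [1, § 3]. These are $d$ equations for each scalar $\tau_n$, and he suggested that this is why strictly optimal controls are rare when $d>1$.

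The boundary conditions in [6, 7] concern weaker criteria and restrict the adjoint variable. We know of no earlier lower bound on the growth of the horizons. The following theorem gives one, with no genericity assumption.

**Theorem 1.** *Let* (A1)–(A4) *hold, and let $u^0$ be strictly optimal, with trajectory $x^0$. Then, for some $T_0$, the set $\Theta=\Theta(u^0)\cap[T_0,\infty)$ has one of the following forms.*

*(a) The process coincides with the turnpike after $T_0$, and $\Theta=\Omega\cap[T_0,\infty)$.*

*(b) For some positive integer $p$, the set $\Theta$ is a finite union of sequences of the form $\tau_k=t_*+pk+O(e^{-\beta k})$ with $t_*\in\Omega$.*

*(c) The set $\Omega$ has a finite number $r$ of points in $[0,1)$, and $\Theta$ is a union of at most $2r$ increasing sequences, each satisfying*
$$\tau_{k+2}\ \ge\ \frac{c}{\operatorname{dist}(\tau_k,\Omega)}\ \ge\ c'e^{\beta\tau_k}. \tag{2.3}$$
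*In this case $\#(\Theta\cap[0,T])\le4r\log^*T+O(1)$.*

In cases (a) and (b) we call the horizons *asymptotically periodic*. The theorem excludes, for instance, the growth rates $k^2$, $2^k$ and $2^{2^k}$ for the full sequence of horizons.

The proof is completed in § 3. It begins with two propositions based on standard turnpike arguments; compare [2, 8, 9].

**Proposition 1.** *Under the hypotheses of Theorem 1, the process $(x^0,u^0)$ satisfies* (2.1) *on $[0,\infty)$ with some $\psi^0$ such that $x^0-\bar x\to0$ and $\psi^0-\bar\psi\to0$. A sufficiently large $T$ belongs to $\Theta(u^0)$ if and only if $\psi^0(T)=0$.*

*Proof.* Put
$$E(T)=\int_0^T\big(|x^0-\bar x|^2+|u^0-\bar u|^2\big)\,dt.$$
Since $A$ and $B$ are bounded,
$$|x^0(T)-\bar x(T)|^2\le C\big(E(T)-E(T-1)\big),\qquad T\ge1. \tag{2.4}$$
Consider the control that reaches the turnpike and then follows it. Its payoff differs from that of the turnpike by a bounded amount. For $T\in\Theta(u^0)$, the payoff of $u^0$ is at least as large. Applying (2.2) to the turnpike, we obtain
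$$\tfrac\delta2E(T)\le C+C\sqrt{E(T)},\qquad T\in\Theta(u^0),\ T\ge1.$$
Thus $E(\infty)<\infty$, and (2.4) gives $x^0-\bar x\to0$.

Each $T\in\Theta(u^0)$ has an adjoint variable $\psi^T$ that satisfies (2.1) on $[0,T]$ and vanishes at $T$. In particular, we may take $u^0$ continuous. The range of $\bar u$ is a compact subset of $\operatorname{int}U$ and $E(\infty)<\infty$, so $u^0$ is interior to $U$ on some bounded open interval.

Let $T,T'$ be horizons beyond that interval. The difference $\eta=\psi^T-\psi^{T'}$ solves $\dot\eta=-\eta A$, and $\eta B=0$ on the interval. By (A3), $\eta=0$. All these $\psi^T$ are therefore restrictions of one function $\psi^0$, which vanishes at all large horizons. Conversely, every positive zero of $\psi^0$ is a horizon by (2.2).

It remains to prove convergence of $\psi^0$. By (A2), the differences between the values of $g_x,g_u$ along the two processes tend to zero in $L^2(n,n+1)$. Let $\eta_n$ solve $\dot\eta=-\eta A$ with $\eta_n(0)=\psi^0(n)-\bar\psi(0)$. Then
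$$\psi^0(n+t)-\bar\psi(t)=\eta_n(t)+o(1)\quad\text{uniformly on }[0,1].$$
The control $u^0(n+t)$ is interior to $U$ outside a subset of $[0,1]$ whose measure tends to zero. Wherever it is interior, $\psi^0B=-g_u$, and the same identity holds on the turnpike. Hence $\eta_nB\to0$ in measure.

If $\eta_n(0)$ did not tend to zero, a subsequence of $\eta_n/|\eta_n(0)|$ would converge to a nonzero solution with $\eta B=0$ on $[0,1]$. This contradicts (A3). $\square$

**Proposition 2.** *The periodic solution $(\bar x,\bar\psi)$ of the Hamiltonian system is hyperbolic, and its stable subspace has dimension $d$. If a nonzero solution $(\xi,\eta)$ of the variational equation tends to zero as $t\to+\infty$, then $\eta(t)\ne0$ for all $t$.*

*Proof.* Let $v$ be the variation of the control. Then
$$\dot\xi=A\xi+Bv,\qquad\dot\eta=-\eta A-(g_{xx}\xi+g_{xu}v)^{\top},\qquad\eta B=-(g_{ux}\xi+g_{uu}v)^{\top}.$$
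We allow complex solutions and put $q=\operatorname{Re}(\eta\,\xi^{\rm c})$, where $\xi^{\rm c}$ is the complex conjugate of $\xi$. By (A2),
$$\dot q\ge\delta\big(|\xi|^2+|v|^2\big).$$
If $q$ is constant on an interval, then $\xi=v=0$ there, and $\eta=0$ by (A3). So $q$ is strictly increasing along each nonzero solution.

A Floquet multiplier of modulus one would give a nonzero solution with $q(1)=q(0)$, so there is none. Moreover, $q<0$ at all times on nonzero stable solutions, and $q>0$ on nonzero unstable ones. The first fact implies $\eta(t)\neq0$. Since the form $q$ has signature $(d,d)$, neither subspace has dimension above $d$. Hence both have dimension $d$. $\square$

## § 3. A lower bound for the horizons

We use the analytic stable manifold theorem [10]. A hyperbolic fixed point of a real-analytic local diffeomorphism has a real-analytic local stable manifold. This manifold is tangent to the stable subspace and contains every forward orbit that stays sufficiently close to the point.

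Apply this to the time-one map of the Hamiltonian system. Identify the stable manifold with a neighbourhood of $0\in\mathbb R^d$, and let $F$ be the restriction of the map to it. The eigenvalues of $DF(0)$ are the *stable multipliers*. Their moduli lie in $(0,1)$.

By Proposition 1, for large $n$ the point $(x^0(n),\psi^0(n))$ is a point $w_n$ of this manifold, and
$$w_{n+1}=F(w_n),\qquad w_n\to0.$$
We shall see that horizons correspond to visits of this orbit to finitely many analytic arcs. To study the visits we first embed $F$ in a linear map. This is a form of the Poincaré–Dulac theorem [10], and we include its short proof.

**Proposition 3.** *There are a holomorphic map $L$ from a neighbourhood of $0\in\mathbb C^d$ to some $\mathbb C^N$ and a matrix $M$ such that $L(0)=0$, the differential $DL(0)$ is injective, and $L\circ F=ML$. Each eigenvalue of $M$ is a nonempty product of stable multipliers.*

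*Proof.* Choose a norm in which $|F(w)|\le a|w|$ near $0\in\mathbb C^d$, with $a<1$. Let $a_0$ be the least modulus of a stable multiplier, and choose $k\ge2$ with $a^k<a_0$.

Composition with $F$ acts linearly on polynomials without constant term, taken modulo terms of degree at least $k$. Its eigenvalues are products of multipliers. Let the components of $Q$ form a basis of the sum of the generalized eigenspaces whose eigenvalues have modulus at least $a_0$. Taking the linear part annihilates the other generalized eigenspaces. Therefore the linear parts of the components of $Q$ span all linear forms, and $DQ(0)$ is injective.

We have $Q\circ F=MQ+R$, where $R(w)=O(|w|^k)$ and the spectral radius of $M^{-1}$ is at most $1/a_0$. The series
$$L=Q+\sum_{j\ge0}M^{-j-1}R\circ F^j$$
converges uniformly near zero and has the required properties. $\square$

Suppose that $w_n\neq0$ for all large $n$. Since $L$ is injective near zero, the Jordan form of $M$ gives
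$$L(w_n)=\sum_{\nu\in\Lambda}P_\nu(n)\,\nu^n \tag{3.1}$$
for large $n$. Here $\Lambda$ is a nonempty set of eigenvalues of $M$, and the $P_\nu$ are nonzero vector polynomials. Call the orbit *rational* if $\nu/|\nu|$ is a root of unity for every $\nu\in\Lambda$.

The lower bound will come from a three-point argument of the kind used for lattice points on convex curves [11].

**Proposition 4.** *Let $n\le n'\le n''$ be integers with $n<n''$, and let $\alpha,\alpha_0\in\mathbb R$. Suppose that $y,y',y''$ are congruent modulo $1$ to $n\alpha+\alpha_0$, $n'\alpha+\alpha_0$, $n''\alpha+\alpha_0$, respectively. Then either $(n',y')$ lies on the segment joining $(n,y)$ to $(n'',y'')$, or*
$$2(n''-n)\max\{|y|,|y'|,|y''|\}\ge1.$$

*Proof.* The number $(n''-n')y-(n''-n)y'+(n'-n)y''$ is an integer, because the terms with $\alpha$ and $\alpha_0$ cancel. If it is zero, the first alternative holds. Otherwise its modulus is at least $1$. $\square$

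**Proposition 5.** *Let $\gamma:[0,\varepsilon]\to\mathbb R^d$ be injective and analytic, including at $0$, with $\gamma(0)=0$. Suppose that the set*
$$S=\{n:\ w_n=\gamma(\sigma_n)\text{ for some }\sigma_n\in(0,\varepsilon]\}$$
*is infinite. Then $\sigma_n\asymp\rho^n$ on $S$ for some $\rho\in(0,1)$, and the following holds.*

*1) If the orbit is rational, then $S$ differs by a finite set from a union of residue classes modulo some $p$. Moreover, $F^p$ maps the germ of the arc $\gamma$ to itself, and $DF(0)^p$ has a positive eigenvalue.*

*2) If the orbit is not rational, then $n''\ge c\rho^{-n}$ for all sufficiently large $n<n'<n''$ in $S$.*

*Proof.* By injectivity, $\sigma_n\to0$ along $S$.

Consider the scalar sequences obtained by applying linear functionals to $L(w_n)$. They form a shift-invariant space, since $L(w_{n+1})=ML(w_n)$. Applying polynomials in the shift to (3.1), we see that this space contains $\nu^n$ for each $\nu\in\Lambda$. It also contains $n\nu^n$ if $P_\nu$ is not constant.

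On $S$, each sequence in this space is an analytic function of $\sigma_n$ that vanishes at zero, because $L(w_n)=L(\gamma(\sigma_n))$. In particular,
$$\nu^n=G_\nu(\sigma_n)\qquad\text{for large }n\in S, \tag{3.2}$$
where $G_\nu$ has a zero of some finite order $a_\nu\ge1$ at the origin. Thus $\sigma_n\asymp|\nu|^{n/a_\nu}$, and $\rho=|\nu|^{1/a_\nu}$ does not depend on $\nu$.

If some $P_\nu$ were not constant, then on $S$ the number $n$ would be a quotient of two nonzero analytic functions of $\sigma_n$. This would give $n\asymp\rho^{jn}$ for an integer $j$, which is impossible. So all the $P_\nu$ are constant.

Fix one $\nu\in\Lambda$. The function
$$s(\sigma)=\sigma\,\big|G_\nu(\sigma)/\sigma^{a_\nu}\big|^{1/a_\nu}$$
is real-analytic near zero, with $s'(0)>0$. Let $\chi$ be its local inverse. By (3.2),
$$\sigma_n=\chi(\rho^n)\qquad\text{for large }n\in S. \tag{3.3}$$

1) Choose $p$ with $(\nu/|\nu|)^p=1$ for all $\nu\in\Lambda$. For large $n\equiv j\pmod p$, formula (3.1) becomes
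$$L(w_n)=Y_j(\rho^n),\qquad Y_j(s)=\sum_{\nu\in\Lambda}P_\nu\,(\nu/|\nu|)^j\,s^{a_\nu}.$$
Suppose that this residue class meets $S$ infinitely often. By (3.3) and the identity theorem, $Y_j=L\circ\gamma\circ\chi$ near zero. Since $L$ is injective, $w_n=\gamma(\chi(\rho^n))$ for every large $n$ in the class. This proves the statement about $S$.

At least one such class exists. Using it and the identity theorem again, we get
$$F^p\big(\gamma(\chi(s))\big)=\gamma\big(\chi(\rho^ps)\big)$$
near zero. The first nonzero Taylor coefficient of $\gamma\circ\chi$ is therefore an eigenvector of $DF(0)^p$, and its eigenvalue is a power of $\rho$.

2) Choose $\nu\in\Lambda$ with $\nu/|\nu|=e^{2\pi i\alpha}$ and $\alpha$ irrational. The function $G_\nu(\chi(s))/s^{a_\nu}$ is analytic and nonzero near $s=0$. It has a real-analytic argument $2\pi\theta(s)$. By (3.2) and (3.3),
$$n\alpha-\theta(\rho^n)\in\mathbb Z\qquad\text{for large }n\in S.$$
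Since $\alpha$ is irrational, $\theta$ is not constant. Consequently, as $n\to\infty$ through all integers,
$$y_n:=\theta(\rho^n)-\theta(0)=\kappa\rho^{jn}(1+o(1))$$
for some $\kappa\ne0$ and some integer $j\ge1$. The second differences are
$$y_n-2y_{n+1}+y_{n+2}=\kappa\rho^{jn}\big((1-\rho^j)^2+o(1)\big).$$
So the sequence $y_n$ is eventually strictly convex or eventually strictly concave. No three of the points $(n,y_n)$ with large $n$ are collinear. Proposition 4, with $\alpha_0=-\theta(0)$, now gives $1\le Cn''\rho^n$. $\square$

*Proof of Theorem 1.* By Proposition 1, it suffices to describe the large zeros of $\psi^0$. If $w_n=0$ for some large $n$, the solution is periodic from then on, and (a) holds. Assume therefore that $w_n\ne0$ for all large $n$.

Let $\Psi(t,w)$ be the adjoint component at time $t$ of the solution of the Hamiltonian system that starts at time $0$ from the point $w$ of the stable manifold. It is analytic for $t\in[-1,2]$ and small $w$. We have
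$$\Psi(t,0)=\bar\psi(t),\qquad\Psi(t,w_n)=\psi^0(n+t).$$
By Proposition 2, the matrix $\partial_w\Psi(t,0)$ is invertible. So, near $(t_0,0)$ with $t_0\in\Omega\cap[0,1]$, the implicit function theorem gives
$$\Psi(t_0+\sigma,w)=0\iff w=\gamma_{t_0}(\sigma), \tag{3.4}$$
where $\gamma_{t_0}$ is analytic and $\gamma_{t_0}(0)=0$.

If $\Omega=\mathbb R$, then all the $\gamma_{t_0}$ vanish identically. By compactness of $[0,1]$, the function $\psi^0$ would have no large zeros, contrary to strict optimality. Hence $\Omega$ has a finite number $r$ of points in $[0,1)$, and none of the corresponding $\gamma_{t_0}$ is constant. For small $\varepsilon$, the $2r$ arcs $\sigma\mapsto\gamma_{t_0}(\pm\sigma)$ are injective on $[0,\varepsilon]$.

Since $\psi^0-\bar\psi\to0$, all large zeros of $\psi^0$ lie within $\varepsilon$ of $\Omega$. By (3.4), they are exactly the large numbers $n+t_0\pm\sigma_n$ for which $w_n=\gamma_{t_0}(\pm\sigma_n)$ with $\sigma_n\in(0,\varepsilon]$.

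Discard the arcs that are visited finitely often, and apply Proposition 5 to the others. Rationality is a property of the orbit, so the same alternative holds for all of them. If the orbit is rational, we obtain (b). If it is not, we obtain (2.3), because for large $n$ the distance from $n+t_0\pm\sigma_n$ to $\Omega$ is $\sigma_n\asymp\rho^n$.

Finally, (2.3) shows that $z_k=\beta\tau_k/2$ satisfies $z_{k+2}\ge e^{z_k}$ for large $k$. Each sequence thus has at most $2\log^*T+O(1)$ terms below $T$. $\square$

**Corollary 1.** *Let* (A1)–(A4) *hold.*

*1) If no stable multiplier has its argument in $\pi\mathbb Q$, then every strictly optimal process either joins the turnpike in finite time or satisfies (c).*

*2) If every stable multiplier has its argument in $\pi\mathbb Q$, then (c) is impossible. This applies in particular when $d=1$.*

*Proof.* In the first case no power of $DF(0)$ has a positive eigenvalue, so alternative 1) of Proposition 5 cannot occur. In the second case every nonzero orbit is rational, by Proposition 3. $\square$

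**Remark 2.** The proof shows what overdetermination does. In case (b), one of the arcs (3.4) is invariant under an iterate of $F$, and on that arc the $d$ equations $\psi^0(\tau)=0$ reduce to one. Without such an arc, a process that never joins the turnpike can have infinitely many large horizons only if they obey (2.3).

Proposition 5 is a statement of Skolem–Mahler–Lech type, and its closest relatives are in arithmetic dynamics. Benedetto, Ghioca, Kurlberg and Tucker [12] proved a tower-type gap principle for visits to an algebraic variety under coordinatewise rational maps. They used $p$-adic parametrizations of orbits, and showed by interpolation that $p$-adic power series allow such sparse sets. Scanlon [13] proved eventual periodicity of the visits for certain products of one-dimensional real-analytic maps.

The plan of parametrizing the orbit and then estimating the gaps comes from this literature. Here $F$ is an arbitrary invertible real-analytic contraction, and the sparse case is caused by irrational rotation, which products of one-dimensional real maps do not have.

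## § 4. Example

Theorem 1 leaves open whether case (c) occurs at all. We show that it occurs in the least possible dimension, at the rate given by (2.3).

Identify $\mathbb R^2$ with $\mathbb C$ and consider the tracking problem
$$J[u](T)=-\frac12\int_0^T\big(|x-b(t)|^2+|u|^2\big)\,dt,\qquad\dot x=i\omega x+u,\quad x(0)=x_*,\quad|u|\le R. \tag{4.1}$$
Problems of this kind were studied under the overtaking criterion in [9]. Problem (4.1) also has the form considered in [1, Remarks 2 and 3].

**Theorem 2.** *There are $\omega\in\mathbb R$, $R>0$, $x_*\in\mathbb C$ and an entire $1$-periodic function $b$ such that* (4.1) *satisfies* (A1)–(A4) *and has a strictly optimal control $u^0$ with the following property. The whole set $\Theta(u^0)$ is an increasing sequence $(\tau_k)$, and*
$$\ln\tau_{k+2}\sim\tau_k,\qquad\operatorname{dist}(\tau_k,\Omega)\sim\frac{e^{-\tau_k}}{2\pi}.$$
*In particular,*
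$$\tau_{k+2}=\operatorname{dist}(\tau_k,\Omega)^{-1+o(1)},\qquad\#\big(\Theta(u^0)\cap[0,T]\big)=2\log^*T+O(1).$$

*Proof.* **1) Reduction to one equation.** For interior controls, relations (2.1) take the form
$$u=\psi,\qquad\dot\psi=i\omega\psi+x-b.$$
Let $\varphi$ and $\bar x$ be $1$-periodic functions with $\dot{\bar x}=i\omega\bar x+\varphi$. Put
$$b=\bar x+i\omega\varphi-\dot\varphi,\qquad x_*=\bar x(0)+1,\qquad R=\max_{\mathbb R}|\varphi|+2.$$
Then $\bar x$, with $\bar u=\bar\psi=\varphi$, is the turnpike. The control $\varphi(t)-e^{i\omega t}$ reaches it from $x_*$ at time $1$.

The functions
$$x^0=\bar x+e^{(i\omega-1)t},\qquad u^0=\psi^0=\varphi-e^{(i\omega-1)t}$$
also satisfy the state equation and (2.1). Since $u^0$ is interior to $U$, any adjoint variable for this process equals $u^0$. Therefore
$$\Theta(u^0)=\big\{T>0:\ \varphi(T)=e^{(i\omega-1)T}\big\}. \tag{4.2}$$

We shall take
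$$\omega=2\pi\alpha,\qquad\varphi(t)=\sin(2\pi t)\,\exp\big(2\pi i\,h(\sin2\pi t)\big),$$
where $\alpha\in(0,1)$ and $h$ is entire and real on $\mathbb R$. As $e^{i\omega}\ne1$, the periodic solution $\bar x$ exists and is entire. Then (A1)–(A4) hold, and $\Omega=\frac12\mathbb Z$.

For each integer $N\ge2$, the equation $\sin2\pi T=e^{-T}$ has exactly one root $T_N$ within $1/4$ of $N/2$. It is the fixed point of the contraction
$$T\mapsto\frac N2+\frac{(-1)^N}{2\pi}\arcsin e^{-T}.$$
By (4.2), the root $T_N$ is a horizon if and only if
$$\alpha T_N-h(e^{-T_N})\in\mathbb Z. \tag{4.3}$$

**2) Choice of the sequence.** Let $\tau_1=T_2$. Given $\tau_1,\dots,\tau_k$, put
$$D_k=k(2k+2)^k\,\tau_k\exp(\tau_1+\dots+\tau_{k-1}),$$
and let $\tau_{k+1}$ be the least $T_N$ that is at least $2^{k+2}D_k$. It exceeds this bound by at most $1$.

We have $\tau_{k+1}/\tau_k\ge2^k$, so $\tau_1+\dots+\tau_{k-2}$ and $k\ln k$ are both $o(\tau_{k-1})$. Hence
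$$\ln\tau_{k+1}-\ln\tau_k=(1+o(1))\,\tau_{k-1}.$$
Summing over $k$ gives
$$\ln\tau_{k+1}\sim\tau_{k-1}=o(\tau_k). \tag{4.4}$$

**3) Choice of $\alpha$ and $h$.** Put $s_j=e^{-\tau_j}$, and consider the interpolation polynomials
$$\ell_k(s)=\sum_{j=1}^k\tau_j\prod_{l\le k,\ l\ne j}\frac{s-s_l}{s_j-s_l}.$$
They satisfy $\ell_k(s_j)=\tau_j$ for $j\le k$. Since $|s_j-s_l|\ge s_{\min(j,l)}/2$, and since $\sum_{l\ne j}\tau_{\min(j,l)}\le\tau_1+\dots+\tau_{k-1}$, we have
$$|\ell_k(s)|\le D_k\qquad\text{for complex }|s|\le k. \tag{4.5}$$

Start with $\alpha_1=1/2$ and $h_1(s)=\tau_1/2+10(s-s_1)$. This pair satisfies (4.3) at $\tau_1$. Suppose that $(\alpha_k,h_k)$ satisfies (4.3) at $\tau_1,\dots,\tau_k$, and set
$$\alpha_{k+1}=\alpha_k+\varepsilon_k,\qquad h_{k+1}=h_k+\varepsilon_k\ell_k.$$
For any real $\varepsilon_k$, the left side of (4.3) is unchanged at $\tau_1,\dots,\tau_k$. At $\tau_{k+1}$ it changes by $\varepsilon_k\big(\tau_{k+1}-\ell_k(s_{k+1})\big)$, and the factor in parentheses is at least $\tau_{k+1}/2$. We can therefore make it an integer with
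$$|\varepsilon_k|\le\frac1{\tau_{k+1}}\le\frac{2^{-k-2}}{D_k}.$$

It follows that $\alpha_k\to\alpha\in[1/4,3/4]$. By (4.5), the $h_k$ converge locally uniformly on $\mathbb C$ to an entire function $h$, real on $\mathbb R$. On the unit disc $|h-h_1|\le1/4$, so $h'(0)\ge9$ by Cauchy's estimate. The pair $(\alpha,h)$ satisfies (4.3) at every $\tau_k$. Thus $u^0$ is strictly optimal.

**4) There are no other large horizons.** Let $T$ be large with $|\sin2\pi T|=e^{-T}$. By (4.2), every large horizon is of this kind. Let $N$ be the integer nearest to $2T$, and write
$$s=\sin2\pi T,\qquad\sigma=T-\frac N2=\frac{(-1)^N}{2\pi}\arcsin s,\qquad y(T)=2\big(h(s)-h(0)-\alpha\sigma\big).$$
Then
$$y(T)=2\big(c_N+o(1)\big)s,\qquad c_N=h'(0)-\frac{(-1)^N\alpha}{2\pi}>0.$$
So $y(T)$ has the sign of $s$, and $|y(T)|\le Ce^{-N/2}$.

In particular, $y(T_N)=2(c_N+o(1))e^{-N/2}$. The ratio of the two values of $c_N$ is less than $1.04$, whereas $\cosh\frac12>1.12$. Hence the sequence $y(T_N)$ is eventually positive and strictly convex.

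Now let $T$ be a large horizon. Comparing arguments in (4.2) gives $2(\alpha T-h(s))\in\mathbb Z$, that is,
$$y(T)\equiv N\alpha-2h(0)\pmod1.$$
Write $\tau_k=T_{N_k}$, and choose $k$ with $N_k\le N<N_{k+1}$. By (4.4), $N_{k+1}e^{-N_k/2}\to0$. Proposition 4 therefore places $(N,y(T))$ on the segment joining $(N_k,y(\tau_k))$ to $(N_{k+1},y(\tau_{k+1}))$.

Both endpoints have positive ordinates, so $s>0$ and $T=T_N$. Strict convexity then forces $N=N_k$. Thus $T=\tau_k$.

The nonzero entire function $\psi^0$ has finitely many zeros on each bounded interval. So $\Theta(u^0)$ differs from $\{\tau_k\}$ by a finite set, and renumbering does not affect (4.4). The formula for $\sigma$ gives the asymptotics of $\operatorname{dist}(\tau_k,\Omega)$. The count follows from the inequalities $e^{\tau_k/2}\le\tau_{k+2}\le e^{2\tau_k}$, valid for large $k$. $\square$

The example shows that the power of $\operatorname{dist}(\tau_k,\Omega)$ in (2.3) cannot be raised. By (4.4), $\tau_{k+2}$ cannot be replaced there by $\tau_{k+1}$. The order $\log^*T$ is also exact, although we do not claim that the coefficient $4r$ is. The same conclusions hold in every dimension $d\ge2$: add coordinates with $\dot y=v$, $y(0)=0$ and running payoff $-(|y|^2+|v|^2)/2$.

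**Remark 3.** Analyticity cannot be weakened to infinite differentiability. Let $Z$ be the set of positive roots of $\sin2\pi T=e^{-T}$. Then every subset $S\subset Z$ is the set of horizons of a control in a problem (4.1) with a $1$-periodic $b\in C^\infty$, in which (A2)–(A4) hold.

Indeed, the fractional parts of the points of $Z$ are distinct, lie in $(0,1/2)$, and accumulate only at $0$ and $1/2$. Choose a real $1$-periodic function $\zeta\in C^\infty$ whose zeros in $[0,1/2]$ are exactly $0$, $1/2$ and the fractional parts of the points of $S$. Adjust it on $(1/2,1)$ so that its mean is zero. Take $\omega=0$ and $\varphi(t)=\sin2\pi t+i\zeta(t)$. A periodic $\bar x$ then exists, and (4.2) gives $\Theta(u^0)=S$.

The analytic choice $\zeta\equiv0$ gives $\Theta(u^0)=Z$, so case (b) of Theorem 1 also occurs for a process that never joins the turnpike.
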